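# The worst-case local rate of a structured Dai-Liao conjugate gradient method on large-residual least-squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The structured Dai-Liao (SFDL) method of Garba et al. adds a scalar correction to the Gauss-Newton secant vector in order to handle large residuals. We determine how much a large residual can slow it down. Consider a run that converges to a minimizer with a positive definite Hessian of condition number $\kappa$, where the safeguard constant lies below the smallest Hessian eigenvalue $\mu$. Let $2q\mu$ be the spread of the eigenvalues of the second-order residual term. For at least four unknowns and a fixed strong Wolfe parameter $\sigma\in(0,1)$, the worst-case asymptotic number of iterations needed to reduce the objective error by the factor $\mathrm e$ has order $\kappa+q^2$. It is asymptotic to $\sigma q^2/(1+\sigma)$ as $q/\kappa\to\infty$. With exact line searches it is only linear in $q$ for fixed $\kappa$, and in two unknowns its order is $1+\min\{q^{4/3},q\sqrt\kappa\}$. Keeping only the positive part of the correction lowers $\kappa+q^2$ to $\kappa+q$. For $\sigma>0$, no scalar correction that vanishes together with the original one achieves a better order.

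**Keywords:** nonlinear least squares; Dai-Liao condition; structured secant condition; large residual; rate of convergence

**Mathematics Subject Classification:** 65K05, 90C30, 90C52

## 1. Introduction

Let $r:\mathbb R^n\to\mathbb R^m$ be twice continuously differentiable, with Jacobian $J$. The nonlinear least-squares problem is to minimize $f(x)=\frac12\|r(x)\|^2$. The gradient is $g=J^\top r$, and

$$\nabla^2f(x)=J(x)^\top J(x)+Q(x),\qquad Q(x)=\sum_{i=1}^m r_i(x)\nabla^2r_i(x).$$

A conjugate gradient (CG) method takes steps $s_k=x_{k+1}-x_k=\alpha_kd_k$, where $d_0=-g_0$ and $d_k=-g_k+\beta_kd_{k-1}$. We require $\alpha_k>0$ to satisfy the strong Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\delta g_k^\top s_k,\qquad |g_{k+1}^\top d_k|\le\sigma|g_k^\top d_k|, \tag{1.1}$$

with $0<\delta<\frac12$ and $0\le\sigma<1$. We call the case $\sigma=0$ exact line search.

Garba et al. [1] introduced the SFDL method, in which

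$$\beta_k=\frac{g_k^\top\hat y_{k-1}}{d_{k-1}^\top\hat y_{k-1}}-\frac{\|\hat y_{k-1}\|^2\,g_k^\top s_{k-1}}{(s_{k-1}^\top\hat y_{k-1})(d_{k-1}^\top\hat y_{k-1})}, \tag{1.2}$$

$$\hat y_{k-1}=J_k^\top J_ks_{k-1}+\rho_k\frac{\vartheta_k}{\|s_{k-1}\|^2}s_{k-1},\qquad \vartheta_k=r_k^\top\big[6(r_k-r_{k-1})-(4J_{k-1}+2J_k)s_{k-1}\big]. \tag{1.3}$$

Here $\rho_k=1$ if $\|J_ks_{k-1}\|^2+\vartheta_k\ge\omega\|s_{k-1}\|^2$, and $\rho_k=0$ otherwise, for a small constant $\omega>0$. Formula (1.2) is the Dai-Kou parameter [2] evaluated on a structured vector. Sufficient descent and global convergence are proved in [1], but no rate is given. The term $\vartheta_k$ is meant for problems in which $Q$ is significant at the solution, so it is natural to ask how fast the method is on those problems.

Other structured CG methods [3–5] are also globally convergent, but we know of no sharp estimate of their speed in terms of the residual. For the Gauss-Newton method, the role of the residual is classical [6], and Yudin and Gasnikov [7] recently gave a bound linear in the residual for a regularized version. For ordinary CG, Crowder and Wolfe [8] and Powell [9] showed that convergence without restarts may be only linear. Knyazev and Lashuk [10] showed that variable preconditioning can reduce CG to the speed of steepest descent. Das Gupta et al. [11] studied worst-case rates of the Polak-Ribière and Fletcher-Reeves methods with exact searches. These CG results do not cover (1.3), because the relative error of $\hat y_{k-1}$ as an approximation of $g_k-g_{k-1}$ need not tend to zero.

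For a run converging to a minimizer $x^*$, define

$$R=\limsup_{k\to\infty}\big(f(x_k)-f(x^*)\big)^{1/k},\qquad N=\frac1{1-R},$$

with $N=1$ if the run terminates. Since $N-1\le-1/\ln R\le N$, this is essentially the number of iterations per reduction of the error by the factor $\mathrm e$. Suppose that $\nabla^2f(x^*)$ has smallest eigenvalue $\mu>\omega$ and condition number at most $\kappa$, and that the eigenvalues of $Q(x^*)$ lie in an interval of length $2q\mu$. One may always take $q=\|Q(x^*)\|/\mu$, which vanishes at a zero residual. Let $\mathcal N_n(\sigma,\kappa,q)$ be the supremum of $N$ over all such problems in $n$ unknowns and all such SFDL runs. Our main result is that, for $n\ge4$,

$$\max\Big\{1+\frac{\sigma q^2}{1+\sigma},\ q+\frac12,\ \frac\kappa8\Big\}\le\mathcal N_n(\sigma,\kappa,q)\le\min\Big\{\frac{16\kappa+12q^2}{1-\sigma^2},\ \frac{\sigma q^2}{1+\sigma}+\frac{45\kappa(1+q)}{1-\sigma^2}\Big\}. \tag{1.4}$$

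Thus the leading cost of a large residual is exactly $\sigma q^2/(1+\sigma)$, and this term disappears when the line search is exact. By comparison, the direction estimates of [1] and the usual angle argument give only $O(q^4)$ for fixed $\kappa$ and $\sigma$. We also find the order of $\mathcal N_2(0,\kappa,q)$. Finally, we show that replacing $\rho_k\vartheta_k$ by $\max\{\vartheta_k,0\}$ gives $N\le(10\kappa+12q)/(1-\sigma^2)$.

The slow runs consist of directions nearly orthogonal to the gradient, a behavior that Powell [12] described for the Fletcher-Reeves method. The key observation is that, when the search is accurate, each such SFDL step lowers the Rayleigh quotient of $J^\top J$ at the search direction by a definite amount. We use this quotient as a potential, in the spirit of the averaging argument of Byrd and Nocedal [13] for BFGS.

Section 2 derives the local form of the method and the potential inequality. Section 3 proves the upper bounds. Section 4 constructs the worst-case problems, and Section 5 concludes.

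## 2. Derivation of the local model

Subsection 2.1 finds the limiting form of the search direction. Subsection 2.2 derives the Rayleigh quotient inequality, and Subsection 2.3 states the modified method.

### 2.1. The limiting search direction

**Assumption 2.1.**

1. *The run is infinite, each $J_k$ has full column rank, and $x_k\to x^*$, where $g(x^*)=0$.*
2. *The matrix $H=\nabla^2f(x^*)$ has smallest eigenvalue $\mu>\omega$ and largest eigenvalue at most $\kappa\mu$.*
3. *The eigenvalues of $Q=Q(x^*)$ lie in an interval of length $2q\mu$.*

Multiplying $r$ by $\mu^{-1/2}$ and $\omega$ by $\mu^{-1}$ does not change the admissible iterates, so we take $\mu=1$. Put

$$A=J(x^*)^\top J(x^*)=H-Q,\qquad p=q+\tfrac12(\kappa-1).$$

The eigenvalues of $A$ lie in an interval of length $2p$. Define

$$u_k=\frac{d_k}{\|d_k\|},\qquad h_k=u_k^\top Hu_k\in[1,\kappa],\qquad a_k=u_k^\top Au_k.$$

When discussing iteration $k\ge1$, we abbreviate

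$$u=u_{k-1},\quad h=h_{k-1},\quad a=a_{k-1},\quad z=Au-au,\quad v=\frac{g_k}{\|g_k\|},\quad c=-v^\top u.$$

For every scalar $\lambda$, the vector $z$ is the component of $(A-\lambda I)u$ orthogonal to $u$. Hence $\|z\|\le p$. Define $\zeta\perp u$ by

$$\frac{\hat y_{k-1}}{u^\top\hat y_{k-1}}=u+\zeta.$$

Throughout, $o(1)$ refers to the limit along a fixed run.

**Lemma 2.2.** *The direction given by (1.2) satisfies*

$$d_k=\|g_k\|(bu-v),\qquad b=v^\top\zeta+c\|\zeta\|^2,\qquad 1+bc\ge\tfrac34. \tag{2.1}$$

*For SFDL under Assumption 2.1, we have $\rho_k=1$ for all large $k$, and $\zeta=z/h+o(1)$.*

*Proof.* Formula (1.2) gives

$$\beta_k\|d_{k-1}\|=g_k^\top(u+\zeta)-(1+\|\zeta\|^2)g_k^\top u=\|g_k\|b.$$

Also $1+bc\ge1-|c|\|\zeta\|+c^2\|\zeta\|^2\ge\frac34$, which is the descent property of [1, 2].

By Taylor's formula,

$$\frac{\vartheta_k}{\|s_{k-1}\|^2}=\sum_ir_i(x_k)\int_0^1(4-6\tau)\,u^\top\nabla^2r_i(x_{k-1}+\tau s_{k-1})u\,d\tau=h-a+o(1), \tag{2.2}$$

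because the kernel has integral one and $u^\top Qu=h-a$. Since $h\ge1>\omega$, the safeguard eventually accepts the correction. Then $\hat y_{k-1}/\|s_{k-1}\|=hu+z+o(1)$. □

### 2.2. The Rayleigh quotient of the search direction

Write

$$u_k=\nu u-ev,\qquad e=\frac{\|g_k\|}{\|d_k\|},\qquad \nu=be,\qquad t=-v^\top u_k=e+\nu c.$$

From $\|u_k\|=1$ we get $1-\nu^2=e^2(1+2bc)=t^2-\nu^2c^2$. Together with (2.1), this gives

$$e\le\tfrac43t,\qquad \nu c\ge-\tfrac14e,\qquad 0<1-\nu^2\le t^2. \tag{2.3}$$

**Proposition 2.3.** *Consider SFDL under Assumption 2.1, and let $G=\max\{0,\nu^2-e\nu\,v^\top z\}$. Then*

$$1\le\tfrac12(a_{k-1}-a_k)+t^2+pe^2+G, \tag{2.4}$$

*and*

$$G\le1+pe,\qquad G\le p^2\,\frac{e\max\{\nu c,0\}}{h}+o(1). \tag{2.5}$$

*Proof.* We have

$$a_k-a=u_k^\top(A-aI)u_k=e^2v^\top(A-aI)v-2e\nu\,v^\top z\le2pe^2+2G-2\nu^2.$$

Since $\nu^2\ge1-t^2$, inequality (2.4) follows. The first bound in (2.5) follows from $|\nu|<1$ and $\|z\|\le p$. For the second, Lemma 2.2 gives

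$$e\nu\,v^\top z=e\nu h\,(b-c\|\zeta\|^2)+o(1)=h\nu^2-\frac{e\nu c\|z\|^2}{h}+o(1).$$

Now use $h\ge1$ and $\|z\|\le p$. □

After an exact search, $c=0$ and $G=o(1)$. A step with a very small cosine $t$ then lowers the bounded quantity $a_k$ by nearly $2$ or more, so such steps cannot continue indefinitely. The term $G$ measures how far an inexact search can undo this effect.

### 2.3. The SFDL+ algorithm

We write SFDL+ for the method obtained by replacing the secant vector in (1.3) with

$$\hat y_{k-1}=J_k^\top J_ks_{k-1}+\frac{\max\{\vartheta_k,0\}}{\|s_{k-1}\|^2}s_{k-1}.$$

It needs no additional evaluations and no constant $\omega$. By (2.2), under Assumption 2.1 it satisfies

$$\zeta=\frac{z}{\max\{a,h\}}+o(1). \tag{2.6}$$

**Remark 2.4.** Taking the positive part of a secant correction is a known way to ensure positive curvature; see Babaie-Kafaki et al. [14]. Our interest is in its effect on the rate. The global convergence proof in [1] uses only the bounds $\|\hat y_{k-1}\|\le M_1\|s_{k-1}\|$ and $s_{k-1}^\top\hat y_{k-1}\ge M_2\|s_{k-1}\|^2$ on the secant vector. Both hold for SFDL+ under the assumptions of [1].

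## 3. Local convergence analysis

Assumption 2.1 holds throughout this section.

### 3.1. Bounds in any dimension

Define

$$F_k=g_k^\top H^{-1}g_k,\qquad \sigma_k=\frac{g_{k+1}^\top d_k}{g_k^\top d_k}\in[-\sigma,\sigma],$$

$$T_k=\frac{|g_k^\top u_k|}{\sqrt{h_kF_k}},\qquad S_k=\frac{|g_k^\top u_{k-1}|}{\sqrt{h_{k-1}F_k}},\qquad E_k=(1-\sigma_k^2)T_k^2.$$

By the Cauchy-Schwarz inequality, $T_k$, $S_k$ and $E_k$ lie in $[0,1]$. With $w=\|g_k\|^2/F_k\ge1$, we have

$$T_k\sqrt{h_k}=t\sqrt w,\qquad S_k\sqrt h=|c|\sqrt w,\qquad \sqrt{h_k}\le|\nu|\sqrt h+e\sqrt\kappa. \tag{3.1}$$

The last relation is the triangle inequality in the $H$-norm. We write $\langle X\rangle=K^{-1}\sum_{k=1}^KX_k$ and let $K\to\infty$.

**Lemma 3.1.** *We have $N\le1/\liminf\langle E\rangle$, and*

$$|\sigma_k|T_k=S_{k+1}\sqrt{1-E_k}+o(1),\qquad S_{k+1}\le T_k+o(1). \tag{3.2}$$

*Proof.* Since $g_{k+1}=g_k+(H+o(1))s_k$, we have

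$$(h_k+o(1))\|s_k\|=(1-\sigma_k)|g_k^\top u_k|. \tag{3.3}$$

In particular, $\|s_k\|=O(\|g_k\|)$. Therefore

$$F_{k+1}=F_k+2g_k^\top s_k+h_k\|s_k\|^2+o(F_k)=F_k\big(1-E_k+o(1)\big).$$

The arithmetic-geometric mean inequality gives $(F_{K+1}/F_1)^{1/K}\le1-\langle E\rangle+o(1)$. Since $F_k/(f(x_k)-f(x^*))\to2$, the bound on $N$ follows.

By definition, $|\sigma_k|T_k=S_{k+1}\sqrt{F_{k+1}/F_k}$. This gives the first relation in (3.2). Squaring it yields

$$S_{k+1}^2=\sigma_k^2T_k^2+E_kS_{k+1}^2+o(1)\le T_k^2+o(1).\qquad\square$$

**Lemma 3.2.** *For SFDL or SFDL+, if $\limsup_k h\|\zeta\|^2\le Z$, then $N\le(4\kappa+6Z)/(1-\sigma^2)$.*

*Proof.* By (3.1), $|c|\le S_k\sqrt h$. Hence $|b|\sqrt h\le\sqrt Z+ZS_k+o(1)$. Using (2.3), (3.1) and (3.2), we obtain

$$\frac34\le\frac te\le T_k\big(\sqrt\kappa+|b|\sqrt h\big)\le T_k\big(\sqrt\kappa+\sqrt Z\big)+ZT_kT_{k-1}+o(1).$$

The first term on the right is at most $\frac14+2(\kappa+Z)T_k^2$. The second is at most $\frac Z2(T_k^2+T_{k-1}^2)$. Averaging gives

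$$1\le(4\kappa+6Z)\langle T^2\rangle+o(1).$$

Since $E_k\ge(1-\sigma^2)T_k^2$, Lemma 3.1 completes the proof. □

**Corollary 3.3.** *For SFDL, $N\le(16\kappa+12q^2)/(1-\sigma^2)$. For SFDL+, $N\le(10\kappa+12q)/(1-\sigma^2)$.*

*Proof.* The components of $Hu$ and $Qu$ orthogonal to $u$ have norms at most $\sqrt{\kappa h}$ and $q$, respectively. Thus $\|z\|^2/h\le2\kappa+2q^2$, and we may take this value as $Z$ for SFDL.

For SFDL+, let $A_0=A-\lambda_{\min}(A)I$. Then

$$\|z\|^2\le\|A_0u\|^2\le2p\,u^\top A_0u\le2pa.$$

Since $ah\le\max\{a,h\}^2$, formula (2.6) allows $Z=2p\le\kappa+2q$. □

To find the coefficient of $q^2$, we need a sharper estimate of $G$. Put

$$\eta_k=\sqrt\kappa\max\{T_{k-1},T_k\},\qquad X_k=\min\Big\{T_k,\frac1{2\sqrt\kappa}\Big\},\qquad Y_k=|\sigma_k|X_k,$$

$$\Pi_k=(X_k-Y_{k-1})Y_{k-1}.$$

**Lemma 3.4.** *For SFDL,*

$$1\le\tfrac12(a_{k-1}-a_k)+p^2\Pi_k+2\eta_k+\big(1+\tfrac92p\big)\eta_k^2+o(1). \tag{3.4}$$

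*Proof.* From (3.1),

$$|\nu|\sqrt h\,(T_k-S_k)\ge\sqrt w\,(e+\nu c-|\nu c|)-e\sqrt\kappa\,T_k. \tag{3.5}$$

By (2.3), the right side is at least $e(\frac12-\sqrt\kappa\,T_k)$. Hence $T_k>S_k$ whenever $\sqrt\kappa\,T_k<\frac12$. In that case, (3.2) gives $X_k=T_k>S_k\ge Y_{k-1}-o(1)$. In the opposite case, $X_k=1/(2\sqrt\kappa)\ge Y_{k-1}$. Thus $\Pi_k\ge-o(1)$ for all $k$.

We claim that

$$G\le p^2\Pi_k+2\eta_k(1+pe)+o(1). \tag{3.6}$$

**Case $\eta_k\ge\frac12$.** The claim follows from $G\le1+pe$ and $\Pi_k\ge-o(1)$.

**Case $\eta_k<\frac12$.** Here $X_k=T_k>S_k$ and $Y_{k-1}=|\sigma_{k-1}|T_{k-1}$. If $\nu c>0$, then (3.5) gives $(1-\eta_k)e\le\sqrt h\,(T_k-S_k)$, and (3.1) gives $\nu c\le S_k\sqrt h$. So, for either sign of $\nu c$, the second bound in (2.5) yields

$$(1-\eta_k)G\le p^2(T_k-S_k)S_k+o(1).$$

Since $\sqrt{1-E_{k-1}}\ge1-\eta_k$, relation (3.2) gives

$$(1-\eta_k)S_k-o(1)\le Y_{k-1}\le S_k+o(1).$$

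Therefore $(1-2\eta_k)G\le(1-\eta_k)^2G\le p^2\Pi_k+o(1)$. Together with $G\le1+pe$, this proves (3.6).

Finally, insert (3.6) into (2.4). Use $t\le\eta_k$, $e\le\frac43\eta_k$ and $\frac{16}9+\frac83<\frac92$. □

**Theorem 3.5.** *Under Assumption 2.1, every SFDL run satisfies*

$$N\le\frac{\sigma q^2}{1+\sigma}+\frac{45\kappa(1+q)}{1-\sigma^2}. \tag{3.7}$$

*If $\sigma=0$, then also $N\le\kappa\big(q+\frac12(\kappa+1)\big)$.*

*Proof.* For $q\le\kappa$, inequality (3.7) follows from Corollary 3.3. Suppose that $q\ge\kappa$, so that $1\le p\le\frac32q$.

Let $\mathsf X=\langle X^2\rangle^{1/2}>0$ and $\mathsf Y=\langle Y^2\rangle^{1/2}$. Then $\mathsf Y\le\sigma\mathsf X$ and $\mathsf X^2-\mathsf Y^2\le\langle E\rangle$. Shifting an index changes the mean of a bounded sequence by $o(1)$. The Cauchy-Schwarz inequality therefore gives

$$\langle\Pi\rangle\le\mathsf X\mathsf Y-\mathsf Y^2+o(1)=\frac{\mathsf Y}{\mathsf X+\mathsf Y}(\mathsf X^2-\mathsf Y^2)+o(1)\le\frac\sigma{1+\sigma}\langle E\rangle+o(1).$$

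With $\kappa'=\kappa/(1-\sigma^2)$, we also have $\langle\eta\rangle^2\le\langle\eta^2\rangle\le2\kappa'\langle E\rangle+o(1)$.

Now average (3.4). The Rayleigh quotients telescope, leaving

$$1\le B\langle E\rangle+\sqrt{8\kappa'\langle E\rangle}+o(1),\qquad B=\frac{\sigma p^2}{1+\sigma}+\kappa'(2+9p).$$

Thus $M=1/\liminf\langle E\rangle$ is finite, and $M\le B+\sqrt{8\kappa'M}$. This implies $\sqrt M\le\sqrt B+\sqrt{8\kappa'}$. Since $B\le\frac{23}2\kappa'p^2$, we obtain

$$N\le M\le B+8\kappa'+\sqrt{8\kappa'B}\le\frac{\sigma p^2}{1+\sigma}+29\kappa'p.$$

Inequality (3.7) follows from $p\le\frac32q$ and $p^2-q^2\le\frac54\kappa q$.

If $\sigma=0$, then $c=0$, $e=t$, $G=o(1)$ and $t^2\le\kappa E_k$. Averaging (2.4) directly gives $N\le\kappa(1+p)$ for every $q$. □

### 3.2. Exact line search in two unknowns

Let $n=2$ and $\sigma=0$. Choose orthonormal coordinates with $H=\operatorname{diag}(1,\lambda)$, where $1\le\lambda\le\kappa$. Write

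$$H^{-1/2}g_k=\sqrt{F_k}\,\xi,\qquad \xi=(\cos\psi,\sin\psi)^\top,\qquad \psi=\psi_k.$$

Let $\perp$ denote rotation by $\pi/2$. The vector $bu$ does not depend on the sign of $u$, so we may take $u=v^\perp$. Then

$$w=\cos^2\psi+\lambda\sin^2\psi,\qquad h=\lambda/w,\qquad H^{1/2}u=\sqrt h\,\xi^\perp.$$

By Lemma 2.2, $u^\top H(bu-v)=-v^\top Qu+o(1)$. Also $\xi^\top H^{1/2}(bu-v)=-\sqrt w$. Hence

$$H^{1/2}(bu-v)=-\sqrt w\,\big(\xi-P(\psi)\xi^\perp\big)+o(1),\qquad P(\psi)=-\frac{v^\top Qv^\perp}{\sqrt\lambda}.$$

The vector $H^{-1/2}g_{k+1}$ is orthogonal to the left side. Define $\chi(\psi)\in(-\pi/2,\pi/2]$ by $\cot\chi=P(\psi)$. It follows that

$$\psi_{k+1}=\psi_k+\chi(\psi_k)+o(1)\pmod\pi,\qquad E_k=\sin^2\chi(\psi_k)+o(1). \tag{3.8}$$

Let $\phi(\psi)$ be the polar angle of $v$, so that $\tan\phi=\sqrt\lambda\tan\psi$. Since $\phi'=\sqrt\lambda/w$ and $|w'|\le\sqrt\lambda\,w$, we have

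$$0<\phi'\le\sqrt\lambda,\qquad|\phi''|\le\lambda. \tag{3.9}$$

Moreover, $P=P_0V$, where $V=\sin2(\phi-\phi_0)$ for some $\phi_0$, and $0\le P_0\le q/\sqrt\lambda$.

**Theorem 3.6.** *Under Assumption 2.1, with $n=2$ and $\sigma=0$, every SFDL run satisfies*

$$N\le1+23\min\{q^{4/3},q\sqrt\kappa\}.$$

*Proof.* Since $\sin^2\chi=1/(1+P^2)$, Lemma 3.1 gives $N\le1+q^2/\lambda$.

For a second bound, let $\bar V=\pi^{-1}\int_0^\pi V\,d\psi$ and $W=1+2\phi'(1-\bar VV)\ge1$. Then

$$\int_0^\pi WV\,d\psi=\pi\bar V+2\int_0^\pi(V-\bar VV^2)\,d\phi=0.$$

So there is a $\pi$-periodic function $\Phi$ with $\Phi'=-WP$. By (3.9),

$$|(WV)'|=\big|V'+2\phi''(V-\bar VV^2)+2\phi'V'(1-2\bar VV)\big|\le2\sqrt\lambda+4\lambda+12\lambda.$$

Thus $|\Phi''|\le18q\sqrt\lambda$. For $0<|\chi|\le\pi/2$, we have $\chi\cot\chi\ge\cos^2\chi$ and $\chi^2\le\frac{\pi^2}4\sin^2\chi$. Taylor's formula gives

$$\Phi(\psi+\chi)-\Phi(\psi)\le-W\chi\cot\chi+9q\sqrt\lambda\,\chi^2\le-1+(1+23q\sqrt\lambda)\sin^2\chi.$$

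Averaging along (3.8) and applying Lemma 3.1 gives $N\le1+23q\sqrt\lambda$. Finally, $\lambda\le\kappa$ and $\min\{q^2/\lambda,q\sqrt\lambda\}\le q^{4/3}$. □

## 4. Worst-case problems

### 4.1. From the local model to actual runs

Given positive definite matrices $H$ and $A$ with $\lambda_{\min}(H)=1$, put $Q=H-A$ and

$$r(x)=\begin{pmatrix}A^{1/2}x\\1+\frac12x^\top Qx\end{pmatrix},\qquad f(x)=\tfrac12+\tfrac12x^\top Hx+\tfrac18(x^\top Qx)^2. \tag{4.1}$$

The minimizer is $x^*=0$, and the matrices of Section 2 are the prescribed $H$, $A$ and $Q$. Since the residuals are at most quadratic,

$$\vartheta_k=\big(1+\tfrac12x_k^\top Qx_k\big)s_{k-1}^\top Qs_{k-1}. \tag{4.2}$$

The first lemma shows that the rule $d_0=-g_0$ places no restriction on the asymptotic behavior.

**Lemma 4.1.** *Let $x_k\to0$ be an infinite sequence for (4.1) that follows (1.2)–(1.3) with $\rho_k=1$, from an arbitrary first direction. Suppose that $|\sigma_k|\le\sigma$ for large $k$ and that $\liminf\sigma_k\ge0$. Then a tail of the sequence is an SFDL run satisfying (1.1) for a $C^\infty$ problem with bounded level sets and a full-rank Jacobian. Near $0$, the new residual is a constant multiple of (4.1), and all $\vartheta_k$ are multiplied by the same positive constant.*

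*Proof.* By (3.3) and Taylor's formula,

$$\frac{f(x_k)-f(x_{k+1})}{|g_k^\top s_k|}=\frac{1+\sigma_k}2+o(1).$$

After discarding finitely many terms and renumbering, (1.1) holds throughout. By (2.2), we may also assume that $s_{k-1}^\top\hat y_{k-1}\ge\frac12\|s_{k-1}\|^2$.

Choose a closed ball about $x_0$ containing neither $0$ nor any other iterate. Put $y=u_0-g_0/(u_0^\top g_0)$, so that $y\perp u_0$. Multiply the vector field $u_0y^\top(x-x_0)$ by a smooth cutoff supported in the ball and equal to one near $x_0$. Its time-one flow $\Lambda$ is a diffeomorphism that fixes $x_0$ and has derivative $I+u_0y^\top$ there.

For the residual $r\circ\Lambda$, the gradient at $x_0$ is $(u_0^\top g_0)u_0$. So $u_0$ is now the steepest descent direction. The quantities $r_0$, $J_0s_0$ and $g_0^\top s_0$ are unchanged, as are all data at later iterates. Also, $\beta_1d_0$ does not depend on the length of $d_0$. Hence the same iterates obey all the update rules. Finally, multiply the residual by a large constant. Then $\omega$ lies below $\mu$ and below the eigenvalues of $J^\top J$, and every safeguard test succeeds. □

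A *model step with factor $\sigma_j$* sends a pair $(x,u)$, with $x\ne0$ and $\|u\|=1$, to $(x+\alpha d,d/\|d\|)$. Here $g=Hx$, the direction $d$ is given by (2.1) with $\zeta=z/h$, and $\alpha$ is determined by $d^\top H(x+\alpha d)=\sigma_jg^\top d$.

We use the stable manifold theorem in the following form [15, Section 5]. Let a smooth map, not necessarily invertible, have a fixed point. Let $E^s$ be the sum of the generalized eigenspaces of its derivative for eigenvalues of modulus less than one. Then there is a $C^1$ manifold through the fixed point, tangent to $E^s$, whose points converge to the fixed point under iteration.

**Lemma 4.2.** *Suppose that $\ell$ model steps with factors in $[0,\sigma]$ send $(\bar x,\bar u)$ to $(\gamma U\bar x,U\bar u)$. Here $0<\gamma<1$, and $U$ is an orthogonal matrix commuting with $H$ and $A$. Then some SFDL run, for a problem as in Lemma 4.1, has $R=\gamma^{2/\ell}$.*

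*Proof.* Write $x=\varepsilon\xi$ with $\|\xi\|=1$. For (4.1),

$$\frac g\varepsilon=H\xi+\frac{\varepsilon^2}2(\xi^\top Q\xi)Q\xi,\qquad J^\top J=A+\varepsilon^2Q\xi\xi^\top Q.$$

Take $\rho_k=1$, and choose the step lengths so that the ratios $g_{k+1}^\top d_k/g_k^\top d_k$ equal the prescribed factors. By (4.2) and the implicit function theorem, each step is a smooth map of $(\varepsilon,\xi,u)$ near the corresponding model state. At $\varepsilon=0$ it is the normalized model step.

Compose the $\ell$ steps and apply $U^{-1}$. The resulting map $\Psi$ fixes $(0,\bar x/\|\bar x\|,\bar u)$. Its first component is $\varepsilon$ times a smooth function whose value at this point is $\gamma$. Thus $d\varepsilon$ is a left eigenvector of $D\Psi$ with eigenvalue $\gamma$, and so it does not vanish on $E^s$. The stable manifold therefore contains a point with $\varepsilon>0$.

The iteration for (4.1) commutes with $U$. This point hence generates an infinite sequence with $\|x_{(j+1)\ell}\|/\|x_{j\ell}\|\to\gamma$, and with the intermediate norms comparable to $\|x_{j\ell}\|$. Apply Lemma 4.1. □

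Each example below extends to more unknowns. It suffices to append the eigenvalue $1$ to $H$ and the eigenvalue $\lambda_{\min}(Q)<1$ to $Q$.

### 4.2. Three explicit problems

**Example 4.3 (Quadratic slowdown).** Let $\sigma>0$ and $q^2>\sigma/(1-\sigma)$. Take

$$H=I_4,\qquad A=q\begin{pmatrix}2I_2&I_2\\I_2&2I_2\end{pmatrix}.$$

The eigenvalues of $Q$ have spread $2q$. Use the factor $\sigma$ at every step, so that each model step is the fixed fraction $1-\sigma$ of the exact one.

Let $x$ and $u$ lie in the first coordinate plane, with $u=-cv+\sqrt{1-c^2}\,v^\perp$ and $0<c<1$. Then $z$ is orthogonal to this plane and $\|z\|=q$. Hence $b=q^2c$, and

$$bu-v=-(1+q^2c^2)v+q^2c\sqrt{1-c^2}\,v^\perp.$$

The step multiplies the component of $x$ along this direction by $\sigma$ and leaves the orthogonal component unchanged. It preserves orientation, and the next value $c_+$ of $c$ satisfies

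$$\frac{c_+}{\sqrt{1-c_+^2}}=\sigma\,\frac{1+q^2c^2}{q^2c\sqrt{1-c^2}}.$$

Choose $c^2=\sigma/((1-\sigma)q^2)$. Then $c_+=c$, so the new state is a rotated and scaled copy of the old one. The scale factor satisfies

$$\gamma^{-2}=1-c^2+\frac{c^2}{\sigma^2}=1+\frac{1+\sigma}{\sigma q^2}.$$

Let $U$ apply this rotation in both coordinate planes. Lemma 4.2 gives a run with

$$N=1+\frac{\sigma q^2}{1+\sigma}.$$

On the same problem, every unit vector has $\|z\|\le q\le a$. By Lemma 3.2 with $Z=1$, every SFDL+ run converging to $x^*$ has $N\le10/(1-\sigma^2)$. For $q=100$ and the value $\sigma=0.9$ used in [1], the SFDL run has $N>4700$, whereas SFDL+ has $N<53$.

**Example 4.4 (Linear slowdown with exact searches).** For $q>0$, choose $\varphi\in(0,\pi/4)$ with $q\sin2\varphi=\cot2\varphi$. Take

$$H=I_2,\qquad A=\frac{I_2}{1+\cos2\varphi}+\operatorname{diag}(0,2q),\qquad U=\operatorname{diag}(-1,1),$$

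$$\bar x=(-\sin\varphi,\cos\varphi)^\top,\qquad \bar u=-(\cos\varphi,\sin\varphi)^\top.$$

Then $b=\bar x^\top A\bar u=-\cot2\varphi$ and $b\bar u-\bar x=U\bar u/\sin2\varphi$. An exact model step leads to $(\cos2\varphi\,U\bar x,U\bar u)$. Lemma 4.2 gives a run with

$$N=\frac1{\sin^22\varphi}=\frac12+\sqrt{q^2+\frac14}.$$

For later use, note that $2q\sin^2\varphi=\cos2\varphi/(1+\cos2\varphi)$. Hence $\bar u^\top A\bar u=1$ and $\bar u^\top Q\bar u=0$.

**Example 4.5 (Dependence on the condition number).** This example is of the classical type found in [8, 9]. For $\kappa>1$, let $H=A=\operatorname{diag}(1,1,\kappa)$. Define $\gamma\in(0,1)$, $\varphi$ and $y$ by

$$\kappa=\frac{(1+\gamma)^2}{1-\gamma},\qquad \cos\varphi=\frac{1+\gamma}2,\qquad \kappa y^2=\frac{1-\gamma}{2(1+\gamma)}.$$

For $x_k=\gamma^k(\cos k\varphi,\sin k\varphi,(-1)^ky)^\top$, substitution gives

$$s_k=-(1-\gamma)Hx_k+\gamma^2s_{k-1},\qquad x_{k+1}^\top Hs_k=0,\qquad s_k^\top Hs_{k-1}=0.$$

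Here $\vartheta_k=0$, and these three relations say that the sequence follows (1.2)–(1.3) with exact searches. Lemma 4.1 gives a run with $N=1/(1-\gamma^2)=\kappa/(1+\gamma)^3\ge\kappa/8$.

**Theorem 4.6.** *The bounds (1.4) hold for all $n\ge4$, $0\le\sigma<1$, $\kappa\ge1$ and $q\ge0$. In particular:*

1. *For fixed $\sigma\in(0,1)$, $\mathcal N_n$ has order $\kappa+q^2$, and $\mathcal N_n/q^2\to\sigma/(1+\sigma)$ as $q/\kappa\to\infty$.*
2. *For fixed $\kappa$, $\mathcal N_n$ has order $1+q+\sigma q^2$, uniformly for $\sigma$ bounded away from $1$.*

*Moreover, $q+\frac12\le\mathcal N_n(0,1,q)\le q+1$.*

*Proof.* The upper bounds are Corollary 3.3 and Theorem 3.5. The lower bounds follow from $N\ge1$ and Examples 4.3–4.5, except for the first one when $\sigma>0$ and $q^2\le\sigma/(1-\sigma)$. In that case, take a multiple of $r(x)=x$ and the run $x_{k+1}=\sigma x_k$. It has $N=1/(1-\sigma^2)\ge1+\sigma q^2/(1+\sigma)$. □

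The next theorem shows that SFDL+ has the best possible order within a wide class of scalar corrections.

**Theorem 4.7.** *Let $n\ge3$ and $0<\sigma<1$. Consider any method that uses (1.1) and (1.2) with*

$$\hat y_{k-1}=J_k^\top J_ks_{k-1}+\theta_ks_{k-1},$$

*where the scalar $\theta_k$ may depend on the whole history but vanishes whenever $\vartheta_k=0$. Its worst-case value of $N$ is at least $\max\{q+\frac12,\kappa/8\}$. Consequently, for fixed $\sigma$, SFDL+ has worst-case order $\kappa+q$, and this order is optimal in the class.*

*Proof.* Example 4.5 has $\vartheta_k=0$ throughout, so it applies to every method in the class.

For the other bound, let $q>0$ and take (4.1) with the data of Example 4.4. Put $b_0=-\cot2\varphi$. At the point $\varepsilon(\bar x-y\bar u)$, compute the direction $d$ from the previous direction $\bar u$, using $\theta_k=0$. The vector $d/\varepsilon$ is smooth in $(\varepsilon,y)$, and at $\varepsilon=0$ it equals

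$$-\bar x+\big(b_0+(1+b_0^2)y\big)\bar u.$$

This is a positive multiple of $U\bar u$ at $y=0$, and its angle has a nonzero derivative in $y$. The implicit function theorem gives an arc $\mathcal C$, tangent at $0$ to the ray through $\bar x$, on which $d$ is exactly a positive multiple of $U\bar u$. By symmetry, on $U\mathcal C$ the previous direction $U\bar u$ produces the direction $\bar u$.

Start on $\mathcal C$ near $0$, and move alternately along $U\bar u$ to $U\mathcal C$ and along $\bar u$ to $\mathcal C$. The lines meet the arcs transversally, so the sequence is well defined. It satisfies $\|x_{k+1}\|/\|x_k\|\to\cos2\varphi$ and $\sigma_k\to0$. Every step has $s_k^\top Qs_k=0$, so (4.2) gives $\vartheta_k=0$ exactly. By Lemma 4.1, a tail is a run of every method in the class, with $N>q+\frac12$.

The upper bound for SFDL+ is Corollary 3.3. □

### 4.3. Long cycles in two unknowns

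For SFDL itself, even exact searches do not give the order $\kappa+q$.

**Theorem 4.8.** *For all $\kappa\ge1$ and $q\ge0$,*

$$\max\Big\{1,\ \tfrac1{35}\min\{q^{4/3},q\sqrt\kappa\}\Big\}\le\mathcal N_2(0,\kappa,q)\le1+23\min\{q^{4/3},q\sqrt\kappa\}.$$

*The lower bound holds in every dimension $n\ge2$.*

*Proof.* The upper bound is Theorem 3.6. Put $\lambda=\min\{\kappa,q^{2/3}\}$. We need a run with $N\ge q\sqrt\lambda/35$. If $\lambda<400$, Example 4.4 suffices. So let $\lambda\ge400$, and take

$$H=\operatorname{diag}(1,\lambda),\qquad Q=q\begin{pmatrix}-1&1\\1&-1\end{pmatrix}.$$

Then $A=H-Q$ is positive definite. In the notation of Subsection 3.2,

$$P(\psi)=P_0\,\frac{\lambda\sin^2\psi-\cos^2\psi}{\lambda\sin^2\psi+\cos^2\psi},\qquad P_0=\frac q{\sqrt\lambda}\ge\lambda.$$

An exact model step rotates $H^{1/2}x$ by $\chi(\psi)$ and multiplies its length by $\cos\chi(\psi)$.

Let $\tau_j=\arctan(j/\sqrt\lambda)$ for $j=1,2$, and consider $\Gamma(\psi)=\psi+\chi(\psi)$ on $[\tau_2,\pi-\tau_1]$. There $0\le P\le P_0$, so $\chi\ge\operatorname{arccot}P_0>0$. On $[\tau_2,\pi-\tau_2]$, we have $P\ge\frac35P_0$ and hence $\chi\le5/(3P_0)$.

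The derivative $\Gamma'=1-P'/(1+P^2)$ is positive. Indeed, $P'\le0$ for $\psi\ge\pi/2$, while on $[\tau_2,\pi/2]$ the bound (3.9) gives

$$\frac{P'}{P^2}\le\frac{50\sqrt\lambda}{9P_0}<1.$$

Set $y_0=\pi-\tau_1$, and note that $\Gamma(y_0)=y_0+\pi/2$. Define $y_j=\Gamma^{-1}(y_{j-1})$ for as long as possible. The process stops at some $y_\ell\in[\tau_2,\Gamma(\tau_2))$. The interval $\mathcal I=[y_\ell,y_{\ell-1}]$ satisfies

$$\mathcal I\subset\Big[\tau_2,\ \tau_2+\frac{10}{3P_0}\Big]\subset\Big[\tau_2,\frac3{\sqrt\lambda}\Big],\qquad \Gamma^\ell(\mathcal I)=\Big[y_0,\ y_0+\frac\pi2\Big]\supset\mathcal I+\pi.$$

By the intermediate value theorem, $\Gamma^\ell(\psi)=\psi+\pi$ for some $\psi\in\mathcal I$.

Let $\chi_1,\dots,\chi_\ell$ be the rotation angles along this orbit. They are positive and sum to $\pi$. Those starting at or below $\pi-\tau_2$ are at most $5/(3P_0)$. The remaining ones have total at most $5/\sqrt\lambda\le\frac14$. Hence

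$$\ell\ge\tfrac35\big(\pi-\tfrac14\big)P_0\ge P_0,\qquad \sum_j\chi_j^2\le\frac{5\pi}{3P_0}+\frac{25}\lambda\le\frac{31}\lambda.$$

With a suitable sign for the initial vector $\bar u$, Lemma 4.2 applies with $U=-I$ and $\gamma=\prod_j\cos\chi_j$. Since all $\chi_j\le\frac14$, the resulting run satisfies

$$\frac1N\le-\ln R\le\frac1\ell\sum_j\tan^2\chi_j\le\frac{1.1}{\ell}\sum_j\chi_j^2\le\frac{35}{q\sqrt\lambda}.\qquad\square$$

## 5. Conclusions

We have determined how the worst-case local rate of SFDL depends on the second-order residual term, at a nondegenerate minimizer with $\omega<\mu$. For $n\ge4$ and a fixed Wolfe parameter $\sigma\in(0,1)$, the iteration count has order $\kappa+q^2$, with leading term $\sigma q^2/(1+\sigma)$ when $q/\kappa$ is large. Steepest descent with the same line search has $T_k^2\ge1/\kappa$, and hence $N\le\kappa/(1-\sigma^2)$ for every $q$. SFDL can therefore be arbitrarily slower than steepest descent.

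The quadratic loss comes from negative values of the correction $\vartheta_k$. Discarding them gives the order $\kappa+q$, which is optimal in the class of Theorem 4.7. For fixed $\kappa$, a line search with $\sigma=O(1/q)$ also restores linear dependence on $q$.

These are asymptotic worst-case results, and the examples do not show that typical runs are equally slow. One question remains open. For exact searches in three or more unknowns and $q\ge\kappa^{3/2}$, our bounds place the worst case between constant multiples of $q\sqrt\kappa$ and $q\kappa$. We have not determined the exponent of $\kappa$ in that case.

## References

1. B. D. Garba, M. Hassan, N. Zainuddin, H. Alhazmi, A. Aminu, N. Waeleh, R. B. Yunus, A structured family of Dai-Liao conjugate gradient methods with an adaptive parameter for nonlinear least squares, *AIMS Math.*, **11** (2026), 38083–38108.
2. Y. H. Dai, C. X. Kou, A nonlinear conjugate gradient algorithm with an optimal property and an improved Wolfe line search, *SIAM J. Optim.*, **23** (2013), 296–320.
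3. M. Kobayashi, Y. Narushima, H. Yabe, Nonlinear conjugate gradient methods with structured secant condition for nonlinear least squares problems, *J. Comput. Appl. Math.*, **234** (2010), 375–397.
4. R. Dehghani, N. Mahdavi-Amiri, Scaled nonlinear conjugate gradient methods for nonlinear least squares problems, *Numer. Algorithms*, **82** (2019), 1–20.
5. M. Nosrati, K. Amini, A new structured spectral conjugate gradient method for nonlinear least squares problems, *Numer. Algorithms*, **97** (2024), 897–914.
6. J. Nocedal, S. J. Wright, *Numerical optimization*, 2nd ed., New York: Springer, 2006.
7. N. Yudin, A. Gasnikov, Optimal Gauss-Newton methods: lower complexity bounds and matching algorithms for nonlinear systems, arXiv:2612.00355, 2026.
8. H. Crowder, P. Wolfe, Linear convergence of the conjugate gradient method, *IBM J. Res. Dev.*, **16** (1972), 431–433.
9. M. J. D. Powell, Some convergence properties of the conjugate gradient method, *Math. Program.*, **11** (1976), 42–49.
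10. A. V. Knyazev, I. Lashuk, Steepest descent and conjugate gradient methods with variable preconditioning, *SIAM J. Matrix Anal. Appl.*, **29** (2007), 1267–1280.
11. S. Das Gupta, R. M. Freund, X. A. Sun, A. Taylor, Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses, arXiv:2301.01530, 2023.
12. M. J. D. Powell, Restart procedures for the conjugate gradient method, *Math. Program.*, **12** (1977), 241–254.
13. R. H. Byrd, J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, *SIAM J. Numer. Anal.*, **26** (1989), 727–739.
14. S. Babaie-Kafaki, R. Ghanbari, N. Mahdavi-Amiri, Two new conjugate gradient methods based on modified secant equations, *J. Comput. Appl. Math.*, **234** (2010), 1374–1386.
15. M. W. Hirsch, C. C. Pugh, M. Shub, *Invariant manifolds*, Lecture Notes in Mathematics 583, Berlin: Springer, 1977.
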